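# A Short Error Analysis of Compressed Bellman Error Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the finite sample bound of Fard, Grinberg, Farahmand, Pineau and Precup for estimating the Bellman error from randomly projected features. The regression error is bounded on the sample and carried over to the stationary distribution by one matrix inequality. The required concentration bounds follow from the convexity of $\cosh\sqrt t$, Hoeffding's lemma and the chi-square moment generating function. We recover the original bound with explicit constants, and show that its remainder term can be dropped beyond an explicit sample size.

## 1 Introduction

A linear value function approximator can be improved by adding a feature close to its current Bellman error [1]. Fard et al. [2] build such features by regressing temporal differences on a random projection of the state. Their main result (Theorem 2 of [2]) bounds the error of this regression under the stationary distribution.

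Their proof imports a uniform inner product bound for sparse spaces and Samson's inequality for dependent sequences [3]. It then treats bias and noise separately. The bias is handled with an $\epsilon$-net. The noise is handled with an entrywise covariance bound, a series expansion of a matrix inverse and a union bound over the sparsity basis. We know of no other proof of this inequality. (A conference version appeared as [4]. All statements and comparisons here refer to the 2012 preprint.)

In this work, we prove the theorem without any of these tools. On the sample, least squares is an orthogonal projection, so its error is easy to bound there. One comparison of covariance matrices then transfers bias and noise together to the stationary distribution. The outcome is a compact inequality that implies the original one term by term. All the concentration bounds we use are proved in the appendix.

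## 2 Notations and Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $M^\dagger$ for the pseudo-inverse and $\preceq$ for the positive semidefinite order. For a probability measure $\mu$, let $\|f\|_\mu^2=\int f^2\,d\mu$.

States lie in a subset $\mathcal X$ of the unit ball of $\mathbb R^D$. The space is *$k$-sparse* if, in some fixed basis, every state has at most $k$ non-zero coordinates.

### 2.1 Markov Chains and Forgetting Time

Under a fixed policy, the states $x_1,x_2,\dots$ of a Markov decision process form a Markov chain. We denote its kernel by $T$ and its stationary distribution by $\rho$. The law of $x_1$ is arbitrary. Let $g_0=1$ and, for $j\ge1$, define $g_j\in[0,1]$ by
$$g_j^2=\sup_{x,y\in\mathcal X}\ \sup_A\ |T^j(A|x)-T^j(A|y)|.$$
Let $\Gamma_n$ be the $n\times n$ upper triangular matrix with $(i,j)$ entry $g_{j-i}$. As in [2], we assume that the *forgetting time* $\tau=\sup_n\|\Gamma_n\|^2$ is finite. (The other normalization of total variation only increases $\tau$.)

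We turn sums along the chain into martingales through the Poisson equation. This device is due to Gordin [5] and was used for concentration by Glynn and Ormoneit [6]. Kachaiev, Villa and Rosasco [7] combine it with Pinelis's inequality [8] to control empirical covariances in least squares. Lemma 4 below is that argument, expressed in terms of $\tau$.

### 2.2 Bellman Error and Temporal Differences

Fix a value estimate $V$. With rewards $r_t$ and discount factor $\gamma$, the temporal difference (TD) errors are
$$\delta_t=r_t+\gamma V(x_{t+1})-V(x_t),\qquad t=1,\dots,n.$$
Let $\mathcal F_t$ be generated by $x_1,r_1,\dots,x_t,r_t,x_{t+1}$. The Bellman error $e_V$ satisfies $\mathbb E[\delta_t\mid\mathcal F_{t-1}]=e_V(x_t)$. We keep the two assumptions of [2]:
$$|\delta_t|\le\delta_{\max},\qquad e_V(x)=x^Tw\ \text{ for some } w\in\mathbb R^D.$$

Bounding the error on the trajectory first and generalizing afterwards is the plan of Lazaric et al. [9] for LSTD. Comparing empirical and true covariances is standard in random design regression (see e.g. [10]).

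### 2.3 Random Projections and Regression

Let $\Phi\in\mathbb R^{D\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, independent of the trajectory. Let $X$ have rows $x_1^T,\dots,x_n^T$, and set
$$Z=X\Phi,\qquad m=\sup_{x\in\mathcal X}\|\Phi^Tx\|,\qquad \hat\Sigma=\frac1nZ^TZ,\qquad \Sigma=\int\Phi^Txx^T\Phi\,d\rho(x).$$
In [2], $m$ and $\Sigma$ are called $m_{\max}$ and $\Sigma_\Phi$.

If $X$ has rank at least $d$, then $\det(Z^TZ)$ is a non-zero polynomial in $\Phi$. Almost surely, therefore, $Z^\dagger Z=I$ and $\|\hat\Sigma^{-1}\|=n\|Z^\dagger\|^2$.

Using $\Phi^Tw$ as a reference parameter comes from compressed regression [11, 12]. Kabán [13] observed that its error can be bounded on average, without a union bound over points. Lemma 5 is a high probability form of this observation, based on the usual Johnson–Lindenstrauss computation (see e.g. [14]).

## 3 Compressed Regression to TD-Errors

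The feature generated in [2] is $x\mapsto x^T\Phi\hat w$, where $\hat w=Z^\dagger\delta$ and $\delta$ is the vector of TD-errors. We wish to bound
$$\mathcal E=\big\|x^T\Phi\hat w-e_V(x)\big\|_\rho .$$

### Finite Sample Analysis

The first theorem is the bound that our argument produces directly. It does not assume sparsity.

**Theorem 1.** *Fix $\zeta_1,\zeta_2,\zeta_3\in(0,1)$ and let*
$$\epsilon=\sqrt{\frac8d\log\frac4{\zeta_1}},\qquad \theta=8m^2\sqrt{\frac\tau n\log\frac2{\zeta_2}} .$$
*With probability at least $1-\zeta_1-\zeta_2-\zeta_3$, the following holds. If $X$ has rank at least $d$ and $q=\theta\|\hat\Sigma^{-1}\|$, then $\Sigma\preceq(1+q)\hat\Sigma$ and*
$$\mathcal E\le\epsilon\|w\|+\sqrt{1+q}\left(\epsilon\|w\|+\delta_{\max}m\|Z^\dagger\|\sqrt{2\log\frac2{\zeta_3}}\right).\tag{1}$$

The proof is in the appendix, and it follows the shape of (1). The first term is the error of a reference parameter. The parenthesis bounds the on-sample distance between the fitted and reference predictions. The factor $\sqrt{1+q}$ is the cost of passing from the sample to $\rho$.

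Relaxing (1) gives the theorem of Fard et al.

**Theorem 2** (Theorem 2 of [2], with explicit constants). *Let $\mathcal X$ be $k$-sparse and $\Sigma$ invertible, and put $c_3=2^{11}\tau$ and $c_4=4$. Fix $\xi_1,\dots,\xi_5>0$ with sum $\xi<1$, and let $\epsilon_{\rm prj}=\sqrt{\frac{48k}d\log\frac{4D}{\xi_1}}$. With probability at least $1-\xi$, if $X$ has rank larger than $d$, then*
$$
\begin{aligned}
\mathcal E\le{}&\epsilon_{\rm prj}\|w\|\left(3+m\|Z^\dagger\|\left(\sqrt{\frac nd}+\sqrt[4]{c_3nd\log\frac{c_4\sqrt d}{\xi}}\right)\right)\\
&+\frac{\delta_{\max}m}{n}\|\Sigma^{-1}\|\,\|Z\|\sqrt{2k\log\frac{2D}{\xi_3}}\\
&+\delta_{\max}m^3\sqrt{\frac{d^3}{n^3}}\,\|\Sigma^{-1}\|^2\|Z\|\sqrt{2c_3\log\frac{c_4d^2}{\xi_4}\log\frac{2d}{\xi_5}}\\
&+R_n .
\end{aligned}\tag{2}
$$
*Here $R_n=0$ for $n\ge n_0=256\,\tau m^4\|\Sigma^{-1}\|^2\log(4/\xi)$. For smaller $n$,*
$$R_n=2^{10}\,\delta_{\max}m^7\tau^{3/2}\|\hat\Sigma^{-1}\|^{7/2}\,\frac{\log^2(4/\xi_3)}{n^2}.$$

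Two details are left unspecified in [2]. First, the $\xi$ in the first line is not defined there. Taking it to be the total failure probability gives the smallest bound, so the reading $\xi=\xi_2$ is covered too. Second, the remainder is given there only as $\tilde O(n^{-2})$, and comes from a large-$n$ expansion of $\hat\Sigma^{-1}$ around $\Sigma^{-1}$. Our remainder is explicit for every $n$ and zero from $n_0$ on. The constants $c_1,c_2$ named in [2] do not occur in the inequality.

Fard et al. discuss the regime $m=O(1)$, $\|\Sigma^{-1}\|=O(d)$, in which $n_0=\tilde O(\tau d^2)$. For $n\ge n_0$, Section 7 shows that $q\le1$ and $\|Z^\dagger\|^2\le2\|\Sigma^{-1}\|/n$. Inequality (1) then reads
$$\mathcal E=\tilde O\left(\frac{\|w\|}{\sqrt d}+\delta_{\max}\sqrt{\frac dn}\right).$$
For fixed $\tau$, this rate is thus reached with $\tilde O(d^2)$ transitions. The analysis in [2] asks for $\tilde O(d^3)$, and a footnote there anticipates the improvement.

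## 4 Discussion

The proof is short because it changes norms only once. After that step, the noise enters only through the martingale $Z^T\eta$, where $\eta=\delta-Xw$. The inverse covariance, which depends on the whole trajectory, appears only through its norm and never has to be expanded.

The projection bias is needed only in mean square, under two measures that are independent of $\Phi$. No uniform guarantee over $\mathcal X$ is required. Sparsity remains useful for keeping $m$ small.

As in [2], the estimate $V$ is fixed in advance. The theorems do not cover an estimate computed from the same trajectory.

# Appendix

We use Hoeffding's lemma [15]: a real random variable with $|Y|\le\beta$ satisfies $\mathbb Ee^{Y}\le e^{\mathbb EY+\beta^2/2}$. We also use that $\cosh\sqrt t=\sum_j t^j/(2j)!$ is convex on $[0,\infty)$. By Jensen's inequality, for any probability measure $\mu$,
$$\cosh\|f\|_\mu\le\int\cosh f\,d\mu.\tag{3}$$

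## 5 Concentration Bounds for Martingales and Mixing Chains

The first lemma is a variant of Pinelis's inequality [8] (see also [16]) and uses his $\cosh$ potential. Convexity of $\cosh\sqrt t$ is used similarly, for symmetric increments, in [17, Lemma C.1]. We bound the vectors before centering them, which preserves the constant in the second line of (2).

**Lemma 3.** *Let $y_1,\dots,y_n$ be random vectors in a Euclidean space, adapted to $(\mathcal F_t)$, with $\|y_t\|\le B$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\Big\|\sum_{t=1}^n\big(y_t-\mathbb E[y_t\mid\mathcal F_{t-1}]\big)\Big\|\le B\sqrt{2n\log(2/\zeta)}.$$

*Proof.* We first show that, for a fixed vector $s$ and a random vector $y$ with $\|y\|\le\beta$,
$$\mathbb E\cosh\|s+y\|\le e^{\beta^2/2}\cosh\|s+\mathbb Ey\|.\tag{4}$$
Write $s=ap$ with $a\ge0$ and $\|p\|=1$. Since $|p^Ty|\le\beta$, we can draw $Y\in\{-\beta,\beta\}$ with $\mathbb E[Y\mid y]=p^Ty$. Then
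$$\|s+y\|^2\le a^2+2a\,p^Ty+\beta^2=\mathbb E[(a+Y)^2\mid y].$$
Apply (3) conditionally on $y$, and then Hoeffding's lemma to $Y$ and $-Y$:
$$\mathbb E\cosh\|s+y\|\le\mathbb E\cosh(a+Y)\le e^{\beta^2/2}\cosh(a+\mathbb EY).$$
This proves (4), because $|a+\mathbb EY|=|p^T(s+\mathbb Ey)|\le\|s+\mathbb Ey\|$.

Let $M_t$ be the partial sums in the lemma, and let $\lambda>0$. Use (4) conditionally on $\mathcal F_{t-1}$, with $y=\lambda y_t$ and $s=\lambda(M_{t-1}-\mathbb E[y_t\mid\mathcal F_{t-1}])$. By induction, $\mathbb E\cosh(\lambda\|M_n\|)\le e^{n\lambda^2B^2/2}$. Markov's inequality gives
$$\Pr(\|M_n\|>h)\le2e^{-\lambda h+n\lambda^2B^2/2}.$$
Take $h=B\sqrt{2n\log(2/\zeta)}$ and $\lambda=h/(nB^2)$. (The case $B=0$ is trivial.) ∎

**Lemma 4.** *With probability at least $1-\zeta_2$, we have $\|\hat\Sigma-\Sigma\|_F\le\theta$.*

*Proof.* For every $l$, the all-ones vector gives $\sum_{j<l}(1-j/l)g_j=\mathbf 1^T\Gamma_l\mathbf 1/l\le\sqrt\tau$. Letting $l\to\infty$, we get $\sum_jg_j^2\le\sum_jg_j\le\sqrt\tau$.

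Condition on $\Phi$. Let $F(x)=\Phi^Txx^T\Phi$, so that $\|F\|_F\le m^2$, and write $T^jF(x)=\int F(y)\,T^j(dy|x)$. Stationarity gives $\Sigma=\int T^jF\,d\rho$, hence $\|T^jF(x)-\Sigma\|_F\le2m^2g_j^2$. The function $H=\sum_{j\ge0}(T^jF-\Sigma)$ therefore satisfies
$$\|H\|_F\le B:=2m^2\sqrt\tau,\qquad H-TH=F-\Sigma.$$
Summing along the trajectory,
$$n(\hat\Sigma-\Sigma)=\sum_{t=1}^n\big(H(x_{t+1})-TH(x_t)\big)+H(x_1)-H(x_{n+1}).$$
Apply Lemma 3 to $y_t=H(x_{t+1})$. With probability at least $1-\zeta_2$, the Frobenius norm of the right side is at most
$$B\sqrt{2n\log(2/\zeta_2)}+2B\le4B\sqrt{n\log(2/\zeta_2)}=n\theta,$$
where we used $(4-\sqrt2)\sqrt{\log2}>2$. ∎

## 6 Proof of Theorem 1

Let $\rho_n$ be the empirical measure of $x_1,\dots,x_n$, and let $\eta=\delta-Xw$. With probability at least $1-\zeta_1-\zeta_2-\zeta_3$, the conclusions of Lemma 4 and of Lemmas 5 and 6 below all hold. We work on this event.

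Lemma 4 gives the first claim:
$$\Sigma\preceq\hat\Sigma+\theta I\preceq(1+q)\hat\Sigma.$$
Let $u$ be the parameter from Lemma 5, and put $v=\hat w-u$. By the triangle inequality,
$$\mathcal E\le\epsilon\|w\|+\sqrt{v^T\Sigma v}\le\epsilon\|w\|+\sqrt{1+q}\,\frac{\|Zv\|}{\sqrt n}.$$
The matrix $P=ZZ^\dagger=(Z^\dagger)^TZ^T$ is the orthogonal projection onto the range of $Z$. Thus $Zv=P(Xw-Zu)+P\eta$, and
$$\frac{\|Zv\|}{\sqrt n}\le\frac{\|Xw-Zu\|}{\sqrt n}+\|Z^\dagger\|\frac{\|Z^T\eta\|}{\sqrt n}\le\epsilon\|w\|+\delta_{\max}m\|Z^\dagger\|\sqrt{2\log\frac2{\zeta_3}}$$
by Lemmas 5 and 6. This is (1). ∎

### 6.1 Bounding the Bias Term

**Lemma 5.** *With probability at least $1-\zeta_1$, there is a $u\in\mathbb R^d$ such that $\|x^T\Phi u-x^Tw\|_\mu\le\epsilon\|w\|$ for both $\mu=\rho$ and $\mu=\rho_n$.*

*Proof.* If $\epsilon>1$ or $w=0$, take $u=0$. Otherwise scale so that $\|w\|=1$, and take $u=\Phi^Tw$. The function to be bounded is $b(x)=x^TAw$, where $A=\Phi\Phi^T-I$. Condition on the trajectory, so that both measures are fixed.

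For a unit vector $p$, the variable $Q=p^TAp$ has the law of $\chi_d^2/d-1$. Since $-t-\log(1-t)\le t^2$ for $|t|\le1/2$,
$$\mathbb Ee^{\lambda Q}=e^{-\lambda}(1-2\lambda/d)^{-d/2}\le e^{2\lambda^2/d}\qquad\text{for }|\lambda|\le d/4.$$
With $p_\pm=(x\pm w)/2$, we have
$$b(x)=p_+^TAp_+-p_-^TAp_-,\qquad \|p_+\|^2+\|p_-\|^2\le1.$$
So $b(x)$ is a convex combination of a copy of $Q$, a copy of $-Q$ and $0$. Convexity of $\cosh$ gives $\mathbb E\cosh(\lambda b(x))\le e^{2\lambda^2/d}$ for each $x$. By (3) and Fubini's theorem, the same bound holds for $\mathbb E\cosh(\lambda\|b\|_\mu)$.

Markov's inequality at $\lambda=d\epsilon/4$ now yields $\Pr(\|b\|_\mu>\epsilon)\le2e^{-d\epsilon^2/8}=\zeta_1/2$ for each of the two measures. ∎

### 6.2 Bounding the Noise Term

**Lemma 6.** *With probability at least $1-\zeta_3$, we have $\|Z^T\eta\|\le\delta_{\max}m\sqrt{2n\log(2/\zeta_3)}$.*

*Proof.* Condition on $\Phi$ and apply Lemma 3 to $y_t=\delta_t\Phi^Tx_t$. Here $\|y_t\|\le\delta_{\max}m$ and $y_t-\mathbb E[y_t\mid\mathcal F_{t-1}]=\eta_t\Phi^Tx_t$. ∎

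## 7 Proof of Theorem 2

Apply Theorem 1 with $\zeta_1=\xi_1/2$, $\zeta_2=\xi/2$ and $\zeta_3=(\xi_3+\xi_5)/2$, whose sum is at most $\xi$. Write $L=\log(2/\zeta_2)$ and $L'=\log(2/\zeta_3)$. The rank condition forces $D\ge2$ and $k\ge1$. Hence $\epsilon\le\epsilon_{\rm prj}$ and
$$L\le L'\le\log\frac4{\xi_3}\le k\log\frac{2D}{\xi_3},\qquad LL'\le2\log\frac{4d^2}{\xi_4}\log\frac{2d}{\xi_5}.$$

The coefficient of $\epsilon\|w\|$ in (1) is at most
$$2+\sqrt q=2+m\|Z^\dagger\|\sqrt[4]{64\,\tau n\log(4/\xi)}.$$
So the terms containing $\|w\|$ are bounded by the first line of (2).

It remains to bound $W=\sqrt{1+q}\;\delta_{\max}m\|Z^\dagger\|\sqrt{2L'}$. Comparing smallest eigenvalues in $\Sigma\preceq(1+q)\hat\Sigma$ gives
$$n\|Z^\dagger\|^2\le(1+q)\|\Sigma^{-1}\|,\qquad\text{that is,}\qquad q\le(1+q)\,\theta\|\Sigma^{-1}\|.\tag{5}$$

*Case $q\le1$.* Let $N=\frac{\delta_{\max}m}n\|\Sigma^{-1}\|\|Z\|\sqrt{2L'}$. Using $\|Z^\dagger\|\le\|Z\|\|Z^\dagger\|^2$ and (5),
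$$W\le(1+q)^{3/2}N\le(1+2q)N\le N+4\theta\|\Sigma^{-1}\|N.$$
The term $N$ is at most the second line of (2). The last term equals
$$\delta_{\max}m^3n^{-3/2}\|\Sigma^{-1}\|^2\|Z\|\sqrt{c_3LL'},$$
which is at most the third line.

*Case $q>1$.* By (5), $\theta\|\Sigma^{-1}\|>1/2$, which means $n<n_0$. Since $\sqrt{1+q}\le\sqrt2\,q^3$,
$$W\le2q^3\delta_{\max}m\|Z^\dagger\|\sqrt{L'}=2^{10}\delta_{\max}m^7\tau^{3/2}\|\hat\Sigma^{-1}\|^{7/2}\frac{\sqrt{L^3L'}}{n^2}\le R_n.$$
Thus (2) holds in both cases. ∎
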